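\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,a4wide}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newtheorem*{rems}{Remarks}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Omnithermal Perfect Simulation for Adaptive Queues\\ and Min--Max Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Connor} showed how to sample exactly from the equilibria of $M/G/c$ queues for a range of $c$ at once, and asked what can be done when the number of servers responds to congestion. We consider First Come First Served queues with Poisson arrivals and finite-variance service durations, in which servers are called in as the queue grows longer or older, without hysteresis or set-up times. We require that enough servers for stability are called once a given level of congestion is reached. A single simulated input then yields exact equilibrium samples for every such threshold rule and every faster service speed, and the expected cost of the most expensive sample is polynomial in the parameters of the system. The proof rests on a general theorem: a recursion built from minima, maxima and additive constants, driven by Poisson arrivals, forgets its initial state \emph{exactly} in polynomial time as long as its delays usually stay bounded. The same theorem gives perfect simulation for a wide class of networks with Poisson arrivals and light-tailed service, including the multiserver-job queue, given any known bound below one on their load.
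\end{abstract}

\section{Introduction}

Coupling from the Past (CFTP) produces an exact draw from the equilibrium of a Markov chain by finding a time in the past from which all relevant starting states lead to the same present state \citep{PW}. For queues one uses its dominated form (domCFTP), in which a tractable stationary process supplies the range of starting states that must be considered \citep{KM}.

\citet{Sigman} applied this method to $M/G/c$ queues under the First Come First Served (FCFS) discipline, assuming that one server alone would be stable. \citet{CK} removed that assumption, and \citet{BDP} and \citet{BPS} allowed renewal arrivals. There are also algorithms for generalized Jackson networks of single-server queues \citep{BC} and for Markovian load-balancing networks \citep{GrahamC}. \citet{Connor} made the algorithm of Connor and Kendall \emph{omnithermal}: one run gives coupled samples for all numbers of servers from $c$ upwards, or for all faster speeds. These multi-server algorithms are known to have finite mean run-time under moment conditions. We know of no published bound on that mean which is polynomial in $c$.

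\citet{Connor} ends with the question of \emph{adaptive} systems, in which staffing depends on the state of the queue. He observes that natural models lose the monotonicity on which sandwiching relies. The only monotone rule he identifies ignores the size of the backlog, and is equivalent to constant staffing. For other rules he suggests waiting until an upper process empties. This needs the \emph{minimum} staffing level to be stable, and with many servers the wait is typically exponentially long.

In this paper we solve the problem for rules which call in servers according to the length of the queue and the waiting times of the customers in it. The rules may not interrupt services or remember earlier decisions, but they may staff far below the stable level when the queue is short. We assume Poisson arrivals and service durations with finite variance. All the rules may be run on one random input, and the \emph{supremum} of the cost over this continuum of rules has mean polynomial in the number of servers, the thresholds, the second moment of service and $1/(1-\rho)$ (Theorem~\ref{thm:adaptive}).

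The main ingredient is Theorem~\ref{thm:main}, which applies to any family of recursions built from the min--max functions of \citet{Gunawardena}. Exact forgetting of the initial state in such recursions is known as the \emph{memory loss property}. \citet{Mairesse} derived coupling from it, and \citet{Merlet} showed that it is generic for random max-plus matrices. We show that Poisson arrivals force it to occur in polynomial time, whatever the service durations, provided delays are usually bounded. The idea is that delaying the initial state is the same as advancing the arrivals, and that a small advance spread over many arrivals barely changes their law. This kind of argument goes back to \citet{MW}; \citet{DEP} use one to study geodesics in first-passage percolation. Here it gives contraction, and a separate argument turns contraction into exact coalescence for a whole family at once.

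Theorem~\ref{thm:main} also gives domCFTP for min--max networks with Poisson arrivals and exponential moments, at any load known to be below one (Theorem~\ref{thm:network}). One example is the multiserver-job queue, for which \citet{BOAM} obtain lower bounds on a perfect sample and leave exact sampling open.

The paper is arranged as follows. Section~\ref{sec:dom} defines the adaptive queues, constructs a dominating process and states the algorithm. Section~\ref{sec:omni} proves the general coalescence theorem, and Section~\ref{sec:time} converts it into a bound on run-time. Section~\ref{sec:variants} treats networks and lists what remains open.

Throughout, time is scaled so that the arrival rate is one, and $C$ denotes an absolute constant which may change from line to line. Vectors are compared coordinate-wise, $\|\cdot\|$ is the maximum norm, and a scalar used as a vector has all coordinates equal. Operations on real numbers, and draws from the distributions we specify, have unit cost.

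\section{Dominated CFTP for adaptive queues}\label{sec:dom}

Customer $n\in\mathbb Z$ arrives at time $t_n$, and the gaps $t_{n+1}-t_n$ are independent Exponential$(1)$ variables. The service requirements $S_n>0$ are i.i.d., independent of the arrivals, with $\E S^2<\infty$. Fix integers $m\ge c\ge1$ and $K\ge0$ and a real $D\ge0$, and assume that $\rho=\E S/c<1$.

\begin{defn}\label{def:policy}
A \emph{policy} $\theta$ consists of a factor $\beta\in(0,1]$ and thresholds
\[ h_{j,k}\in[0,D]\cup\{\infty\},\qquad 1\le j\le m,\quad 0\le k\le K, \]
with $h_{c,k}<\infty$ for at least one $k$. Level $j$ is \emph{triggered} when, for some $k$, there is a customer $k$ places behind the head of the waiting line who has waited for time at least $h_{j,k}$. The head customer starts service as soon as some level $j$ is triggered and fewer than $j$ customers are in service. Customer $n$ is served without interruption for time $\beta S_n$. We write $\Theta$ for the set of policies.
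\end{defn}

\begin{example}
Let $\psi$ be any non-decreasing function with values in $\{0,\dots,m\}$ and with $\psi(K+1)\ge c$. Put $h_{j,k}=0$ if $\psi(k+1)\ge j$, and $h_{j,k}=\infty$ otherwise. Then $\psi(q)$ servers are available when $q\le K+1$ customers are waiting, and $\psi(K+1)$ when more are. Constant $\psi$ gives the $M/G/c'$ queues with $c\le c'\le m$. Using only the thresholds $h_{j,0}$ gives the rule which calls the $j$th server once the head customer has waited for time $h_{j,0}$.
\end{example}

Let $J_n$ be the time at which customer $n$ starts service. For $1\le j\le m$, let $V_n(j)$ be the larger of $t_n$ and the $j$th latest departure time of the customers preceding $n$. We call $V_n-t_n$ the \emph{workload vector}. With constant staffing $c'$, its first $c'$ coordinates form the Kiefer--Wolfowitz vector, in decreasing order. We have
\begin{align}
J_n&=\min_{j}\Bigl\{V_n(j)\vee\min_k\,(t_{n+k}+h_{j,k})\Bigr\},\label{eq:J}\\
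V_{n+1}(j)&=t_{n+1}\vee V_n(j)\vee\bigl(V_n(j-1)\wedge(J_n+\beta S_n)\bigr),\label{eq:V}
\end{align}
where $V_n(0)=\infty$ and infinite entries are omitted from minima. Indeed, \eqref{eq:V} inserts the new departure time into a sorted list. The right side of \eqref{eq:J} is the first time at which customer $n$ could start if it were at the head of the line. It is non-decreasing in $n$, so the FCFS constraint holds automatically.

\begin{defn}\label{def:minmax}
A map $\Phi:\R^d\times\R\to\R^d$ is a \emph{min--max map with constants} $a_1,\dots,a_g$ if each coordinate of $\Phi(x,u)$ is formed, by finitely many minima and maxima, from the terms $x(j)+a_k$ and $u+a_k$. Two such maps are \emph{$\alpha$-close} if they are given by the same expressions and corresponding constants differ by at most $\alpha$.
\end{defn}

A min--max map is non-decreasing in its arguments and its constants. It satisfies $\Phi(x+s,u+s)=\Phi(x,u)+s$, and is therefore non-expansive in $x$.

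Write $u_n=t_{n+K}$ and $X_n=(V_n,t_n,\dots,t_{n+K})$. Addition of a constant distributes over minima and maxima, so \eqref{eq:J} and \eqref{eq:V} say that
\begin{equation}\label{eq:rec}
X_n=\Phi_n^\theta(X_{n-1},u_n)
\end{equation}
for a min--max map in dimension $m+K+1$. Its constants are $0$, $\beta S_{n-1}$ and the finite values of $h_{j,k}+\beta S_{n-1}$. Thus every policy is monotone when the state is recorded in this way, even though staffing depends on the size of the backlog.

One single-server queue dominates all the policies. Put $M=2\E S^2/(1-\rho)$ and
\[ \sigma_n=\begin{cases}S_n/c&\text{if }S_n\le M,\\ S_n&\text{if }S_n>M.\end{cases} \]
Then $\E\sigma\le\rho+\E S^2/M=(1+\rho)/2<1$. Let $B_n$ be the times at which services start in the stationary $M/G/1$ queue with arrival times $u_n$ and service durations $\sigma_n$, so that
\begin{equation}\label{eq:B}
B_{n+1}=u_{n+1}\vee(B_n+\sigma_n).
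\end{equation}
The proof of domination adapts the list-scheduling argument of \citet{GrahamR}.

\begin{prop}\label{prop:dom}
Let $a\ge D+M$. Start any policy at index $r$ from a decreasingly ordered vector with $t_r\le V_r\le B_r+a$. Then $J_n\le B_n+a$ and $V_n\le B_n+a+M$ for all $n\ge r$.
\end{prop}
\begin{proof}
Regard the coordinates of $V_r$ as the departure times of $m$ initial customers who are already in service. Taking $j=c$ in \eqref{eq:J} gives
\begin{equation}\label{eq:safe}
J_i\le(u_i+D)\vee V_i(c).
\end{equation}
Fix $n\ge r$ and suppose that $J_i\le B_i+a$ for $r\le i<n$. Let $q$ be the largest index in $(r,n]$ with $J_q\le u_q+D$, or $q=r$ if there is none. Put $s=B_q+a$. Then $J_q\le s$, by \eqref{eq:safe} in the case $q=r$.

Every customer preceding $q$ has left by time $s$. This is clear for the initial customers. If $r\le i<q$ and $S_i\le M$, then customer $i$ leaves by $J_q+M\le B_q+D+M\le s$. If $S_i>M$, it leaves by $B_i+a+\sigma_i\le s$.

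For $q<i\le n$, \eqref{eq:safe} gives $V_i(c)\ge J_i>t_i$. So at least $c$ customers preceding $i$ are in service throughout $[J_{i-1},J_i)$. Hence at each time in $[s,J_n)$ at least $c$ of the customers $q,\dots,n-1$ are in service, and
\[ c(J_n-s)\le\sum_{i=q}^{n-1}S_i\le c\sum_{i=q}^{n-1}\sigma_i\le c(B_n-B_q). \]
This proves that $J_n\le B_n+a$. The bound on $V_n$ follows because $J_i+S_i\le B_i+a+\sigma_i+M\le B_n+a+M$ for $r\le i<n$.
\end{proof}

If the queue is started empty at index $r$, then $V_n$ increases as $r\to-\infty$ and stays below $B_n+D+2M$. The limit is a stationary solution of \eqref{eq:rec}. Its law is the equilibrium that we wish to sample.

The dominating queue can be simulated into the past by the method of \citet{Sigman}. Under a symmetric service discipline the $M/G/1$ queue is dynamically reversible \citep[Section~3.3]{Kelly}. One runs a stationary copy forwards and reads its departures, with their service durations, as the arrivals before $u_0$. Each time the copy empties marks the start of a busy period of the original, from which \eqref{eq:B} gives the $B_n$. With the preemptive Last Come First Served discipline this takes $O(1)$ operations per customer. As in Sigman's algorithm, we assume that $\E\sigma$ is known and that we can draw from the law of $\sigma$ and from its size-biased version. The value of $S_n$ can be recovered from $\sigma_n$.

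\medskip\noindent\textbf{Omnithermal Algorithm.} Keep one realisation of the dominating queue, extending it into the past when necessary. For each policy $\theta$ of interest, set $n=1$ and proceed as follows.
\begin{enumerate}
\item Run \eqref{eq:rec} from index $-n$ to index $0$ twice: a lower process $L^\theta$ started from $V_{-n}=t_{-n}$, and an upper process $U^\theta$ started from $V_{-n}=B_{-n}+D+2M$.
\item If $L_0^\theta=U_0^\theta$, return the workload vector $V_0-t_0$ and the waiting time $J_0-t_0$ given by this common state. Otherwise double $n$ and go to Step~1.
\end{enumerate}

\begin{thm}\label{thm:adaptive}
Assume Poisson arrivals of rate one, $\E S^2<\infty$ and $\rho=\E S/c<1$, and put
\[ A=m+K+D+\E S^2+(1-\rho)^{-1}. \]
For each $\theta\in\Theta$ the Omnithermal Algorithm returns an exact draw from equilibrium. There is a random variable $n^*$ with $\E n^*\le A^C$ such that almost surely, for \emph{all} $\theta\in\Theta$ simultaneously, the algorithm halts using only the most recent $3n^*$ customers and at most $Cm(K+1)n^*$ operations.
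\end{thm}

The stationary solution lies between $L^\theta$ and $U^\theta$ at index $-n$, and hence at index $0$. So the output is exact whenever the algorithm halts. The next two sections bound the run-time.

\begin{rems}
The samples are coupled monotonically: they increase with $\beta$ and with every threshold. Since the cost bound is uniform in $\theta$, it continues to hold if each policy is chosen after seeing the samples for earlier ones, as happens when optimising a staffing rule. The algorithm tests coalescence for each policy requested, and never needs to compute $n^*$.
\end{rems}

\section{Omnithermal coalescence}\label{sec:omni}

In this section $\Theta$ is an arbitrary set. For $\theta\in\Theta$ and $1\le i\le n$, let $\Phi_i^\theta$ be a \emph{deterministic} min--max map in dimension $d$ with at most $g$ constants, where $g\ge2$. The only randomness is in the points $0=u_0<u_1<\cdots$ of a Poisson process of rate one. Fix states $L_0\le U_0$, and let $L_i^\theta\le U_i^\theta$ be the solutions of \eqref{eq:rec} started from them.

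An \emph{$\alpha$-net} is a subset of $\Theta$ which contains, for every $\theta$, some $\theta'$ such that $\Phi_i^{\theta}$ and $\Phi_i^{\theta'}$ are $\alpha$-close for all $i\le n$. Given $w\ge1$, call the index $i$ \emph{light} if every coordinate of $L_i^\theta$ and $U_i^\theta$, for every $\theta$, is within $w$ of $u_i$. Put
\[ N=\bigl\lceil(2^{12}dw)^2\bigr\rceil,\qquad\eta=g^{-3N}. \]

\begin{thm}\label{thm:main}
Suppose that $\|U_0-L_0\|\le H$, where $H\ge1$, and that
\begin{equation}\label{eq:n}
n\ge N\bigl(10+4\log_2(H/\eta)\bigr).
\end{equation}
Suppose also that $\Theta$ has an $\eta/(4n)$-net with $\Gamma$ members. Then, outside an event of probability at most $4\Gamma N2^{-n/N}$, the following holds: if at least $3n/4$ of the indices $1,\dots,n$ are light, then $L_n^\theta=U_n^\theta$ for every $\theta\in\Theta$.
\end{thm}

For a single recursion the number of steps required is of order $(dw)^4\log g+(dw)^2\log H$. Nothing is assumed about the constants, so service durations may be lattice, dependent or chosen by an adversary who does not see the arrivals. Nor do we need the system ever to empty.

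We divide the steps into blocks of length $N$. Write $F(x;u)$ for the state at the end of a block, as a function of the starting state $x$ and the arrival times $u=(u_1,\dots,u_N)$, with time measured from the last arrival before the block. This function is defined for all real arguments. It is non-decreasing in them, and
\begin{equation}\label{eq:hom}
F(x+s;u+s)=F(x;u)+s.
\end{equation}

\subsection{Comparing shifted starting states}

We first show that a delay at the start of a block has little effect on the law of the workload at its end.

\begin{lem}\label{lem:shift}
Let $f:\R^d\to[0,b]$ be continuous and non-decreasing. For every $x\in\R^d$ and $\delta\ge0$,
\[ \E f\bigl(F(x+\delta;u)-u_N\bigr)-\E f\bigl(F(x;u)-u_N\bigr)\le\frac{b\,\delta}{\sqrt N}. \]
\end{lem}
\begin{proof}
Write $u=u_Nv$. The vector $v$ takes values in $[0,1]^N$ and is independent of $u_N$. For $s\in\R$ let $\varphi(s)=\E f(F(x;sv)-s)\in[0,b]$. Since $u-\delta\le(u_N-\delta)v$, monotonicity and \eqref{eq:hom} give
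\begin{align*}
F(x+\delta;u)-u_N&=F(x;u-\delta)-(u_N-\delta)\\
&\le F\bigl(x;(u_N-\delta)v\bigr)-(u_N-\delta).
\end{align*}
The difference to be bounded is therefore at most $\E\varphi(u_N-\delta)-\E\varphi(u_N)$. This is at most $b$ times the total variation distance between $u_N-\delta$ and $u_N$. For a unimodal density that distance is at most $\delta$ times the maximum of the density. By Stirling's formula the Gamma$(N,1)$ density has maximum at most $(2\pi(N-1))^{-1/2}\le N^{-1/2}$.
\end{proof}

\subsection{Coalescence}

Lemma~\ref{lem:shift} will make the gap between the sandwiching processes shrink geometrically. To make it vanish we use the min--max structure. A \emph{lattice polynomial} is a function formed from its variables by finitely many minima and maxima. Its value always equals that of one of its variables, and it is non-expansive.

\begin{lem}\label{lem:clip}
Let $P(y,z)$ be a lattice polynomial in two groups of variables. Suppose that every coordinate of $y$ is at distance at least $2\eta$ from $P(y,z)$. Then $P(y',z')=P(y'',z')$ whenever $y'$ and $y''$ are within $\eta$ of $y$, and $z'$ is within $\eta$ of $z$.
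\end{lem}
\begin{proof}
Let $\pi$ be the projection of $\R$ onto $[P(y,z)-\eta,P(y,z)+\eta]$, applied coordinate-wise to vectors. It is non-decreasing, so it commutes with minima and maxima. By non-expansiveness $P(y',z')$ lies in this interval, and so
\[ P(y',z')=\pi P(y',z')=P(\pi y',\pi z'). \]
The same holds for $y''$. The separation hypothesis gives $\pi y'=\pi y''$.
\end{proof}

Each coordinate of $F(x;u)$ is a lattice polynomial in \emph{old terms} $x(j)+a$ and \emph{new terms} $u_i+a$. Here each $a$ is a sum of constants, at most one from each step of the block, and is not random. There are at most $dg^N$ old terms and at most $Ng^N$ new terms.

For starting states $x\le y$, say that the block \emph{succeeds} if
\begin{enumerate}
\item[(a)] $\|F(y;u)-F(x;u)\|\le\frac12\|y-x\|$, and
\item[(b)] every old term, evaluated at $x$, is at distance at least $2\eta$ from every coordinate of $F(x;u)$.
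\end{enumerate}
Say that it \emph{fails} if it does not succeed, although all coordinates of $F(x;u)$ and $F(y;u)$ are within $w$ of $u_N$.

\begin{lem}\label{lem:block}
For any $x\le y$, the block fails with probability at most $2^{-8}$.
\end{lem}
\begin{proof}
Let $\mathcal L$ be the event that all coordinates of $F(x;u)$ and $F(y;u)$ are within $w$ of $u_N$. Define
\[ f(z)=\sum_{j=1}^d\bigl((z(j)+w)^+\wedge3w\bigr),\qquad
\Delta_\delta=f\bigl(F(x+\delta;u)-u_N\bigr)-f\bigl(F(x;u)-u_N\bigr). \]
For $\delta\ge0$ we have $\Delta_\delta\ge0$, and Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:contract}
\E\Delta_\delta\le\frac{3dw}{\sqrt N}\,\delta\le2^{-10}\delta.
\end{equation}

Take $\delta=\|y-x\|$, so that $y\le x+\delta$. On $\mathcal L$ we have $\|F(y;u)-F(x;u)\|\le\Delta_\delta$. By Markov's inequality, $\mathcal L$ occurs without (a) with probability at most $2^{-9}$.

Next let $\mathcal T$ be the event that some old term and some new term differ by less than $2\eta$. Each $u_i$ has density at most one, so
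\[ \Prob(\mathcal T)\le4\eta\,dNg^{2N}=4dNg^{-N}\le2^{-10}. \]
Suppose that $\mathcal L$ occurs, that $\mathcal T$ does not, and that some coordinate of $F(x;u)$ equals an old term. All new terms are then at distance at least $2\eta$ from that coordinate. By Lemma~\ref{lem:clip}, applied with the new terms as the first group, the coordinate is unchanged when $u$ is replaced by $u-\eta$. By \eqref{eq:hom} it therefore increases by exactly $\eta$ when $x$ is replaced by $x+\eta$. As $\eta\le w$, this gives $\Delta_\eta\ge\eta$, which has probability at most $2^{-10}$ by \eqref{eq:contract}.

Outside these three events, $\mathcal L$ implies (a), and implies that every coordinate of $F(x;u)$ equals a new term. Since $\mathcal T$ does not occur, (b) follows. The three probabilities sum to at most $2^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor n/N\rfloor-1$. By \eqref{eq:n}, $k\ge8+4\log_2(H/\eta)$. For an offset $r\in\{1,\dots,N\}$, consider the $k$ consecutive blocks ending at the indices $r+N,\dots,r+kN$. For a member $\theta'$ of the net, let each block start from the current values of $L^{\theta'}$ and $U^{\theta'}$. By Lemma~\ref{lem:block}, each block fails with conditional probability at most $2^{-8}$, given the past. Hence at least $k/4$ of them fail with probability at most $2^k2^{-8k/4}=2^{-k}$. The exceptional event is that this happens for some $r$ and some $\theta'$. It has probability at most $\Gamma N2^{-k}\le4\Gamma N2^{-n/N}$.

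Suppose that the exceptional event does not occur and that at most $n/4$ indices are not light. Since $n/4\le kN/2$, there is an offset for which at least $k/2$ blocks end at light indices. Fix any $\theta$, and choose $\theta'$ in the net which is $\eta/(4n)$-close to it. More than $k/4$ of the blocks succeed for $\theta'$. Let the last of them start from index $i$. The gap between the two processes never increases, so (a) gives
\[ \|U_i^{\theta'}-L_i^{\theta'}\|\le H2^{1-k/4}\le\eta/2. \]
By non-expansiveness and induction on the index, $\|L_i^\theta-L_i^{\theta'}\|\le\eta/4$ and $\|U_i^\theta-U_i^{\theta'}\|\le\eta/4$. So $L_i^\theta$ and $U_i^\theta$ are both within $3\eta/4$ of $L_i^{\theta'}$.

In this block, $\theta$ and $\theta'$ have the same lattice polynomials, and their sums of constants differ by at most $\eta/4$. Thus every term for $L^\theta$ or $U^\theta$ is within $\eta$ of the corresponding term for $L^{\theta'}$. The new terms for $L^\theta$ and $U^\theta$ are identical. By (b) and Lemma~\ref{lem:clip}, $L_{i+N}^\theta=U_{i+N}^\theta$, and the two processes agree from then on.
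\end{proof}

\section{Run-time}\label{sec:time}

To apply Theorem~\ref{thm:main} we need most indices to be light, and we obtain this from the dominating queue. We allow Erlang arrivals in the next lemma, for use in Section~\ref{sec:variants}.

\begin{lem}\label{lem:single}
Consider a stationary FCFS single-server queue whose arrivals are every $\ell$th point of a Poisson process of rate one, with i.i.d.\ service durations distributed as $\sigma$. Let $A\ge2$ satisfy $\ell\le A$, $\E\sigma^2\le A$ and $\ell-\E\sigma\ge1/A$. Let $Y_i$ be the sojourn time of customer $i$, and $\zeta_i$ the number of customers in its busy period. Then $\E Y_0\le A^C$ and $\E\zeta_0\le A^C$, and there is $w_0\le A^C$ such that
\[ \sum_{n=1,2,4,\dots}n\,\Prob\bigl(\#\{-n<i\le0:Y_i>w_0\}>n/8\bigr)\le A^C. \]
\end{lem}
\begin{proof}
Put $\mu=\ell-\E\sigma$. Kingman's bound \citep[Chapter~X]{Asmussen} gives $\E Y_0\le\E\sigma+(\ell+\Var\sigma)/(2\mu)\le A^C$. Let $\nu$ be the number of customers in a typical busy period, and $I$ the idle period that follows. Then $I$ is stochastically smaller than a Gamma$(\ell,1)$ variable, and Wald's identities give
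\[ \mu\,\E\nu=\E I,\qquad\E(I-\mu\nu)^2=(\ell+\Var\sigma)\,\E\nu. \]
Hence $\E\nu^2\le A^C$, and $\E\zeta_0=\E\nu^2/\E\nu\le A^C$.

Take $w_0=96\,\E\nu\,(1+\E Y_0)$, and let $\chi\le\nu$ be the number of customers in a typical busy period whose sojourn time exceeds $w_0$. Then $\E\chi=\E\nu\,\Prob(Y_0>w_0)\le1/96$. The count in the statement is at most $\zeta_{1-n}+\Sigma_n$, where $\Sigma_n$ is the sum of the independent copies of $\chi$ from the next $n$ busy periods.

We bound $\Sigma_n$ by Hoffmann-J{\o}rgensen's argument. Let $v=n/48$. If $\Sigma_n>3v$ and no summand exceeds $v$, then the summands remaining after the partial sums first exceed $v$ total more than $v$. Hence, using Chebyshev's inequality,
\[ \Prob(\Sigma_n>n/16)\le n\Prob(\chi>v)+\Prob(\Sigma_n>v)^2\le n\Prob(\chi>n/48)+\Bigl(1\wedge\frac{96^2\,\E\chi^2}{n}\Bigr)^2. \]
Multiplying by $n$ and summing over powers of two gives at most $C\,\E\chi^2$. The corresponding sum of $n\Prob(\zeta_0>n/16)$ is at most $32\,\E\zeta_0$.
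\end{proof}

Now let the maps $\Phi_i^\theta$, $i\in\mathbb Z$, be determined by random marks which are independent of the Poisson process $(u_i)$. Let $\mathcal N=\{\ell,2\ell,4\ell,\dots\}$. For each $n\in\mathcal N$, start sandwiching processes at index $-n$ from states $L_{-n}\le U_{-n}$ which do not depend on $\theta$. Assume that these states, measured relative to $u_{-n}$, are determined by the marks and the gaps before $u_{-n}$.

\begin{prop}\label{prop:time}
Suppose that $A\ge2$, that $d,g,\ell\le A$, and that the following hold.
\begin{enumerate}
\item[(i)] There are variables $G_i$, with $\E G_i\le A$, such that every coordinate of each sandwiching process at index $i$ is within $G_i$ of $u_i$, and
\[ \sum_{n\in\mathcal N}n\,\Prob\bigl(\#\{-n<i\le0:G_i>A\}>n/4\bigr)\le A. \]
\item[(ii)] For each $n\in\mathcal N$, outside a set of marks of probability at most $A/n^2$, the maps with $-n<i\le0$ have an $\alpha$-net of size at most $(2An/\alpha)^A$ for every $\alpha\in(0,1)$.
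\end{enumerate}
Then there are events $\mathcal E_n$, with $\sum_{n\in\mathcal N}n\Prob(\mathcal E_n^c)\le A^C$, on which the processes started at $-n$ satisfy $L_0^\theta=U_0^\theta$ for all $\theta$.
\end{prop}
\begin{proof}
Condition on the marks and on the gaps before $u_{-n}$. We apply Theorem~\ref{thm:main} with $w=A$ and $H=2n^2$. The hypothesis on $H$ holds unless $G_{-n}>n^2$, which has probability at most $A/n^2$. We have $N\le A^C$ and $\log_2(1/\eta)\le A^C$. Outside the exceptional set in (ii), it follows that $\log_2\Gamma\le A^C\log_2(2n)$. So there is $n_1\le A^C$ such that, for $n\ge n_1$, \eqref{eq:n} holds and $4\Gamma N2^{-n/N}\le n^{-2}$.

For $n\ge n_1$, let $\mathcal E_n$ be the event that none of these exceptions occurs and that at most $n/4$ of the $G_i$ with $-n<i\le0$ exceed $A$. For $n<n_1$ let $\mathcal E_n$ be empty. Then
\[ \sum_{n\in\mathcal N}n\Prob(\mathcal E_n^c)\le2n_1+\sum_{n\in\mathcal N}\frac{2A+1}{n}+A\le A^C.\qedhere \]
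\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We check the hypotheses of Proposition~\ref{prop:time}, with $\ell=1$ and with $A$ replaced by a fixed power of itself. Lemma~\ref{lem:single} applies to the dominating queue, since $\E\sigma^2\le\E S^2$ and $1-\E\sigma\ge(1-\rho)/2$.

By Proposition~\ref{prop:dom} with $a=D+2M$, we may take
\[ G_i=(u_i-t_i)+Y_i+D+3M. \]
The variables $u_i-t_i$ with $-n<i\le0$ sum to at most $K(u_0-u_{-n-K})$. So more than $n/8$ of them can exceed $32K$ only if $u_0-u_{-n-K}>4n$. For $n\ge K$ this has probability at most $(2/e)^{2n}$, by Chernoff's bound. Together with Lemma~\ref{lem:single} this gives (i).

For (ii), all of $S_{-n},\dots,S_{-1}$ are at most $n^3$, except with probability at most $\E S/n^2$. Round $\beta$ up to a multiple of $1/\lceil2n^3/\alpha\rceil$, and round each finite threshold down to a multiple of $\alpha/2$. This changes each constant by at most $\alpha$, and gives a net of size at most
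\[ \lceil2n^3/\alpha\rceil\,(2D/\alpha+2)^{m(K+1)}. \]

Let $n^*$ be the first power of two $n\ge K$ for which $\mathcal E_n$ occurs and $\zeta_{-2n}\le n$. Then
\[ \E n^*\le2K+1+\sum_{n\in\mathcal N}2n\bigl(\Prob(\mathcal E_n^c)+\Prob(\zeta_0>n)\bigr)\le A^C. \]
Every policy halts with $n\le n^*$. The condition on $\zeta$ ensures that the backward simulation reaches the start of a busy period, at or before customer $-n^*-K$, within $3n^*$ customers. Each step of \eqref{eq:rec} takes $O(m(K+1))$ operations, and the backoff lengths sum to at most $2n^*$.
\end{proof}

\section{Variants and conclusions}\label{sec:variants}

Theorem~\ref{thm:main} makes no use of the particular structure of a multi-server station. We finish by applying it to networks, and by describing its limits.

\subsection{Perfect simulation for networks}

A \emph{min--max network} is a recursion
\begin{equation}\label{eq:net}
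X_n=\Psi_n(X_{n-1}\vee t_n),
\end{equation}
where the $\Psi_n:\R^d\to\R^d$ are min--max maps of $x$ alone. Each has at most $g$ constants, all in $[0,R_n]$, and can be evaluated in at most $g$ operations. The pairs $(\Psi_n,R_n)$ are i.i.d.\ and independent of the Poisson arrivals. The workload vector is $X_n-t_n$.

Examples include fork--join systems and series of single-server stations, with or without blocking. Redundant service with cancellation on completion is another example. There a job is copied to a random set $\mathcal S$ of servers, and for $i\in\mathcal S$ the map replaces $x(i)$ by $x(i)\vee\min_{j\in\mathcal S}(x(j)+S_j)$.

Let $Z_\ell$ be the largest coordinate of $\Psi_\ell\circ\dots\circ\Psi_1(0)$. By subadditivity, $\E Z_\ell/\ell$ converges to a limit $\gamma$, the \emph{load}. By the saturation rule of \citet{BF95}, the network is stable if $\gamma<1$ and unstable if $\gamma>1$. Whenever $\gamma<1$ there exist $\ell$ and $\rho<1$ with $\E Z_\ell\le\rho\ell$. For $\theta\in(0,1]^g$, consider also the faster network in which the $k$th constant of each map is multiplied by $\theta_k$.

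\begin{thm}\label{thm:network}
Consider a min--max network with Poisson arrivals of rate one. Suppose that we know $\ell\ge1$, $\rho\in[0,1)$ and $b\in(0,1]$ with $\E Z_\ell\le\rho\ell$ and $\E e^{bR}\le2$. Suppose also that, for $0\le\omega\le b$, we can evaluate $\E e^{\omega R}$ and draw $(\Psi,R)$ from its law tilted by $e^{\omega R}$. Then there is a domCFTP algorithm which, from one random input, returns an exact equilibrium workload vector for any $\theta\in(0,1]^g$. The supremum of its cost over $\theta$ is bounded by a random variable of mean at most $A^C$, where
\[ A=d+g+\ell+b^{-1}+(1-\rho)^{-1}. \]
\end{thm}
\begin{proof}
\emph{Domination.} We use the single-server upper bound of \citet{BF04}. Batch $k$ consists of customers $(k-1)\ell+1,\dots,k\ell$. Let $Z^{(k)}$ be its copy of $Z_\ell$, and $R^{(k)}\ge Z^{(k)}$ the sum of its variables $R_i$. By monotonicity, for every $\theta$,
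\[ \max_jX_{k\ell}(j)\le\bigl(\max_jX_{(k-1)\ell}(j)\vee t_{k\ell}\bigr)+Z^{(k)}. \]
Let $Y_k$ be the sojourn times in the stationary single-server queue with arrival times $t_{k\ell}$ and service durations $Z^{(k)}$. The bounds $t_{k\ell}\le X_{k\ell}\le t_{k\ell}+Y_k$ then pass from each $k$ to the next. As in Section~\ref{sec:dom}, they hold for the stationary solution obtained by starting empty in the remote past. The algorithm starts $L^\theta$ and $U^\theta$ from these two bounds at index $-n$, for $n=\ell,2\ell,4\ell,\dots$, until they agree at index $0$. Its output is therefore exact.

\emph{Run-time.} We apply Proposition~\ref{prop:time}, with $u_i=t_i$ and with a fixed power of $A$. For $i$ in batch $k$ take $G_i=Y_{k-1}+R^{(k)}$. Since $\E R^2\le2/b^2$, Lemma~\ref{lem:single} applies to the $Y_k$. The $R^{(k)}$ are i.i.d., so the probability that more than one eighth of them in a window exceed $32\,\E R^{(1)}$ is exponentially small in the number of batches. This gives (i). For (ii), all $R_i$ in the window are at most $n^3$, except with probability at most $\E R/n^2$, and we round each $\theta_k$ up to a multiple of $1/\lceil n^3/\alpha\rceil$.

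Let $n^*$ be the first $n\in\mathcal N$ for which $\mathcal E_n$ occurs and the busy period containing batch $-n/\ell$ has at most $n/\ell$ batches. As before, $\E n^*\le A^C$. The algorithm halts by $n^*$ for all $\theta$, having generated $O(n^*)$ customers of the past.

\emph{Simulating the dominating queue.} Let $\xi_k$ consist of the marks of batch $k$ and the $\ell$ gaps following $t_{k\ell}$, and let $\tau_k$ be the sum of those gaps. The $\xi_k$ are i.i.d., with law $P$ say. Let $\kappa\ge0$ be the number of batches which precede batch $0$ in its busy period. By stationarity, the law of the string $(\xi_{-\kappa},\dots,\xi_{-1})$ is proportional to
\begin{equation}\label{eq:age}
\prod_iP(d\xi_i)\;\mathbf 1\{\text{all forward partial sums of }Z-\tau\text{ are positive}\}.
\end{equation}
The marks of batch $0$ are independent of this string. The earlier past consists of independent ordinary busy cycles, each of which can be simulated forwards. It remains to sample from \eqref{eq:age}, which we do by exponential tilting, in the spirit of \citet{EG}.

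Put $\omega=(1-\rho)b^2/(8\ell)$ and $\phi=\E e^{\omega(Z-\tau)}$. The variable $y=bR^{(1)}/\ell$ satisfies $\E e^y\le2$ by convexity, and $\omega Z^{(1)}\le y/2$. Using $e^x\le1+x+x^2e^x/2$ for $x\ge0$, and $y^2e^{y/2}\le3e^y$, we obtain
\[ \E e^{\omega Z}\le1+\omega\rho\ell+3\omega^2\ell^2/b^2. \]
Since $\E e^{-\omega\tau}=(1+\omega)^{-\ell}\le\exp(-\omega\ell+\omega^2\ell/2)$, it follows that
\[ \log\phi\le-\omega\ell\bigl(1-\rho-4\omega\ell/b^2\bigr)=-(1-\rho)^2b^2/16. \]
So $\phi\le1-\eps$ for a known $\eps\ge A^{-C}$.

Build a string as follows. With probability $\phi$ append a draw from the tilted law $\phi^{-1}e^{\omega(Z-\tau)}P(d\xi)$ and repeat, and otherwise stop. If all forward partial sums are positive, accept the string with probability $\exp(-\omega\sum(Z-\tau))$. If the string is not accepted, start again. One attempt accepts according to $1-\phi$ times the measure \eqref{eq:age}. The empty string is always accepted, so the mean number of attempts and their mean length are both at most $1/\eps$.

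To draw from the tilted law, give the gaps rate $1+\omega$. Draw the $\ell$ marks tilted by $e^{\omega R}$, and retain them with probability $e^{\omega(Z^{(1)}-R^{(1)})}$. Writing $\Lambda=(\E e^{\omega R})^\ell\le2^{\omega\ell/b}\le2$, the marks are retained with overall probability $p=\E e^{\omega Z}/\Lambda\ge1/2$. Moreover $\phi=c_0p$, where $c_0=\Lambda(1+\omega)^{-\ell}\le2$ is known. If $c_0\le1$, a $\phi$-coin is obtained by thinning a $p$-coin. Otherwise we use the Bernoulli factory of \citet{Huber}: given $c_0>1$ and $c_0p\le1-\eps$, it produces a $c_0p$-coin from an expected $O(c_0/\eps)$ independent $p$-coins. The total expected cost of sampling \eqref{eq:age} is at most $A^C$.
\end{proof}

\subsection{Multiserver jobs}

In the FCFS multiserver-job queue there are $d$ servers, and job $n$ needs $q_n$ of them simultaneously for time $S_n$. The pairs $(q_n,S_n)$ are i.i.d. The recursion of \citet{BOAM} has the form \eqref{eq:net}: sort $x$ into increasing order, replace its first $q_n$ coordinates by $x(q_n)+S_n$, and sort again. This is a min--max map with $R_n=S_n$ and $g=O(d^2)$. Those authors note that the Random Assignment bound used for ordinary multi-server queues loses part of the stability region here. For this model the batch size in Theorem~\ref{thm:network} can be given explicitly.

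\begin{cor}
Consider the multiserver-job queue with Poisson arrivals of rate one. Suppose that we know $\gamma_0<1$ and $b\in(0,1]$ with $\gamma\le\gamma_0$ and $\E e^{bS}\le2$, and can tilt the jobs as in Theorem~\ref{thm:network}. Then the equilibrium workload vector can be sampled exactly, in expected time polynomial in $d$, $1/b$ and $1/(1-\gamma_0)$.
\end{cor}
\begin{proof}
Let $z_\ell$ be the smallest coordinate of $\Psi_\ell\circ\dots\circ\Psi_1(0)$. Monotonicity gives $\E Z_{k\ell}\ge k\,\E z_\ell$ for all $k$, so $\E z_\ell\le\gamma\ell$. Jobs start in order, and every coordinate is at least the most recent starting time. Hence $Z_\ell-z_\ell\le\max_{i\le\ell}S_i$, and
\[ \E Z_\ell\le\gamma_0\ell+\sqrt{\ell\,\E S^2}\le\gamma_0\ell+\sqrt{2\ell}/b. \]
Apply Theorem~\ref{thm:network} with $\ell=\lceil8b^{-2}(1-\gamma_0)^{-2}\rceil$ and $\rho=(1+\gamma_0)/2$.
\end{proof}

\subsection{Remaining questions}

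Our proofs use monotonicity in the arrival times as well as in the starting state. They therefore do not cover hysteresis, set-up times, vacations taken when idle, or rules which withdraw servers as the queue grows. We have also treated only Poisson arrivals. In Section~\ref{sec:omni} this assumption enters through the independence of the gaps, the shift in Lemma~\ref{lem:shift} and the density bound in Lemma~\ref{lem:block}, so an extension to smooth renewal input seems plausible.

Finally, the exponents that we obtain are large, and the bounds should not be read as estimates of practical run-time. The algorithms stop as soon as they observe coalescence, and do not use $N$ or $\eta$. A heavily loaded $M/M/1$ queue with workload of order $w$ needs order $w^2$ arrivals to coalesce. It would be interesting to know whether the factor $w^4$ in Theorem~\ref{thm:main} can be reduced to this order for general min--max recursions.

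\end{document}
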